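# How Many Random Subspace Models Support a Label Space?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-shared subspace ensembles predict $L$ labels from one list of base models, each of which reads $s$ randomly chosen features out of $M$. We ask how long the list must be to reproduce $L$ full-feature linear classifiers exactly. We find the sharp threshold for every $L$, provided $\ln M\ll s\ll M$. When $L\gg\ln M$ it is $(1+o(1))LM/(L+s)$. Above the threshold, a single random draw of subspaces serves every family of real linear classifiers, using linear base models. Below it, almost every family is out of reach, even if the base models are arbitrary bounded measurable functions and only the predicted signs must be correct. Random feature selection costs a logarithmic factor when models are not shared. When they are shared among $L\gg\ln M$ labels, it is asymptotically as good as choosing the subspaces with full knowledge of the labels.

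**General Terms:** Algorithms, Theory

**Keywords:** Multi-label classification, random subspaces, model sharing, sharp thresholds, sparse matrix factorization

## 1. INTRODUCTION

The random subspace method [6] keeps base models small by showing each of them a random subset of the features. Yan, Tešić and Smith [17] combined it with model sharing in their MSSBoost algorithm, where every label forms its own linear combination of a common list of subspace models. Their experiments showed that a short list can match one full-feature classifier per label. They attributed the saving to redundancy among the labels.

Their convergence analysis assumes that useful base models are always available, and the subspace size does not enter the bound. This leaves a basic question about the architecture. *How many random subspaces are needed before a shared ensemble can do what the full-feature classifiers do?* We answer it for linear labels, with no assumption that the labels are related.

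To illustrate, take two generic linear scores on three features, and let each base model read two features. Without sharing, four models are needed. With sharing, eliminating $x_3$ between the scores gives a model on $\{x_1,x_2\}$, and eliminating $x_1$ gives a model on $\{x_2,x_3\}$. Both scores are combinations of these two models, although $x_1$ and $x_3$ are each read only once.

Elimination of this kind gives about $LM/(L+s)$ models in general, but it uses nearly identical subspaces chosen after the labels are known [9]. Random subspaces overlap very little. For them, the available constructions either read every feature at least $L$ times or use about $M$ models [18]. At $L=s$ this is twice as many.

In this paper, we make three contributions.

- We show that random subspaces attain $(1+o(1))LM/(L+s)$ for every real weight matrix simultaneously, once $L\gg\ln M$.
- We prove a matching lower bound for arbitrary base models, including decision trees and kernel machines. It follows from a linearization theorem for ensembles that only have to match signs.
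- We locate the threshold for all smaller $L$ as well. In particular, $o(\ln M)$ labels cost asymptotically no more than one.

Section 2 fixes the notation, and Section 3 treats ensembles without sharing. Section 4 states the main theorem, describes the construction and proves both bounds. Section 5 compares the results with earlier work, and Section 6 concludes.

## 2. PRELIMINARIES

Examples are points $x\in[-1,1]^M$. A matrix $W\in\mathbb R^{L\times M}$ defines the labels $y_l(x)=\operatorname{sign}((Wx)_l)$. The feature subspaces are sets $S_1,\dots,S_T\subseteq[M]$. Let $N_j=\{t:j\in S_t\}$ be the set of models that read feature $j$, and let $d_j=|N_j|$. A shared ensemble has decision functions

$$F_l(x)=b_l+\sum_{t=1}^T\alpha_l^t\,h^t(x_{S_t}),\qquad l=1,\dots,L, \tag{1}$$

where the base models $h^t$ are bounded Borel functions. The combination weights form a matrix $A\in\mathbb R^{L\times T}$ with columns $a_t=(\alpha^t_l)_l$.

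Linear base models are the rows of a matrix in

$$\mathcal H=\{H\in\mathbb R^{T\times M}:H_{tj}=0\text{ whenever }j\notin S_t\}.$$

We write $\mathcal W=\{AH:A\in\mathbb R^{L\times T},\,H\in\mathcal H\}$.

**DEFINITION 1.** *The subspaces **support** $W$ if some ensemble (1) satisfies $\operatorname{sign}F_l(x)=y_l(x)$ for all $l$ and almost every $x$. They are **universal** if $\mathcal W=\mathbb R^{L\times M}$.*

Universal subspaces support every $W$, and they reproduce the scores as well as their signs. Both properties are preserved when subspaces are enlarged or added.

As in [17], *random subspaces* are independent uniform $s$-element subsets of $[M]$. In all asymptotic statements,

$$M\to\infty,\qquad s/\ln M\to\infty,\qquad s/M\to0, \tag{2}$$

and $L\ge1$ may depend on $M$ arbitrarily. We write "w.h.p." for "with probability tending to one". For a binomial or Poisson variable $X$ with mean $\mu$, we use the Chernoff bounds

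$$P(X\le\mu-a)\le e^{-a^2/(2\mu)},\qquad P(X\ge\mu+a)\le e^{-a^2/(2\mu+a)}.$$

In the *independent model* with parameter $p$, each feature joins each subspace independently with probability $p$. Put $\delta=(\ln M/s)^{1/3}$. For $p=(1-\delta)s/M$ a subspace has at most $s$ elements, and for $p=(1+\delta)s/M$ it has at least $s$, in each case except with probability $e^{-\delta^2s/4}$. Adding or deleting uniformly chosen elements gives the following fact.

**Coupling.** If $T\le M^3$, random subspaces can be coupled so that w.h.p. they contain those of an independent model with $p=(1-o(1))s/M$. They can also be coupled so that w.h.p. they are contained in those of an independent model with $p=(1+o(1))s/M$.

We use three classical results.

- Linear subspaces $U_j$, $j\in J$, have linearly independent representatives $u_j\in U_j$ if and only if $\dim\sum_{j\in J'}U_j\ge|J'|$ for every $J'\subseteq J$ (Rado [10]).
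- A random $M\times M$ bipartite graph with edge probability $p$ has a perfect matching w.h.p. if $pM-\ln M\to\infty$ (Erdős and Rényi [4]).
- Projection and closure do not increase the dimension of a semialgebraic set. If such a set projects into a set of dimension $a$ with fibers of dimension at most $b$, its dimension is at most $a+b$ [1].

## 3. RANDOM SUBSPACES WITHOUT SHARING

The round-robin baseline of [17] deals the subspaces to the labels in turn, and each label uses only its own. This scheme is limited by coverage, however its models are trained.

**PROPOSITION 1.** *Assume (2), let $L\le M$, and let $W$ have no zero entry. Give each label $T/L$ random subspaces of its own, and fix $\varepsilon\in(0,1)$. W.h.p. the labels can be reproduced if $T\ge(1+\varepsilon)\frac{LM}{s}\ln(LM)$, and cannot be reproduced if $T\le(1-\varepsilon)\frac{LM}{s}\ln(LM)$.*

PROOF: If the subspaces of label $l$ cover $[M]$, its score can be split among them. If they miss feature $j$, then $F_l$ does not depend on $x_j$, so it errs on a set of positive measure.

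In the independent model, the $LM$ events "label $l$ misses feature $j$" are independent. At the two stated values of $T$, each has probability $(1-p)^{T/L}=(LM)^{-(1\pm\varepsilon)+o(1)}$. W.h.p. none occurs in the first case and at least one occurs in the second. The coupling and monotonicity finish the proof. □

Designed subspaces would need only $L\lceil M/s\rceil$ unshared models. Randomness therefore costs this baseline a factor of about $\ln(LM)$.

## 4. MODEL-SHARED RANDOM SUBSPACES

### 4.1 The Threshold and the Construction

Let $\mathrm{Po}(\lambda)$ denote a Poisson variable with mean $\lambda$. Let $\lambda_c$ be the solution of

$$E\,(L-\mathrm{Po}(\lambda))_+=L\lambda/s. \tag{3}$$

It is unique because the left side decreases from $L$ and the right side increases from $0$. Define

$$\lambda^*=\max\{\ln M,\lambda_c\},\qquad T^*=\lambda^*M/s.$$

**THEOREM 1.** *Assume (2), fix $\varepsilon\in(0,1)$, and draw $T$ random subspaces.*

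*(a) If $T\ge(1+\varepsilon)T^*$, then w.h.p. they are universal.*

*(b) If $T\le(1-\varepsilon)T^*$, then w.h.p. the matrices that they support form a set of Lebesgue measure zero.*

*(c) If $L/\ln M\to\infty$, then $T^*\sim LM/(L+s)$. If $L/\ln M\to0$, then $T^*\sim(M/s)\ln M$.*

We prove (c) now, (a) in Section 4.3 and (b) in Section 4.4. Throughout, put

$$\lambda_0=\frac{Ls}{L+s},\qquad T_0=\frac{LM}{L+s},\qquad\text{so that}\qquad 1-\frac{\lambda_0}{L}=\frac{\lambda_0}{s}=\frac{T_0}{M}. \tag{4}$$

PROOF OF THEOREM 1(c): The left side of (3) lies between $L-\lambda$ and $L$, which gives $\lambda_0\le\lambda_c\le s$. For $\lambda>\lambda_0$, it is at most

$$L-\lambda_0+L\,e^{-(\lambda-\lambda_0)^2/(2\lambda)}.$$

At $\lambda=\lambda_0+\sqrt{2\lambda_0\ln M}+2\ln M$ the exponential is at most $1/M$. By (4), the whole expression is then at most $L(\lambda_0+1)/s\le L\lambda/s$. Hence

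$$\lambda_0\le\lambda_c\le\min\left\{s,\ \lambda_0+\sqrt{2\lambda_0\ln M}+2\ln M\right\}. \tag{5}$$

If $L/\ln M\to\infty$, then $\lambda_0/\ln M\to\infty$, so $\lambda^*\sim\lambda_0$.

If $L/\ln M\to0$, take $\lambda=(1+\theta)\ln M$ with any fixed $\theta>0$. For large $M$ we have $P(\mathrm{Po}(\lambda)<L)\le e^{-\lambda}(e\lambda/L)^L\le1/M$. Thus $\lambda_c\le\lambda$, and $\lambda^*\sim\ln M$. □

By (5), $T^*\le M$ for large $M$, so the coupling applies near the threshold.

The difficult case of (a) is $L$ comparable to $s$. Column $j$ of $W$ must lie in the span of $\{a_t:t\in N_j\}$, and near the threshold this span is a proper subspace of $\mathbb R^L$. No fixed $A$ can work. We must find a real solution of $LM$ bilinear equations with barely more than $LM$ unknowns, for every right-hand side.

Algorithm 1 starts from an ensemble whose base models cancel exactly, so that all its scores are zero. The cancellation is arranged so that small perturbations move the scores in every direction. Rescaling then reaches every $W$.

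**Algorithm 1** Fitting a shared ensemble from a cancelling one.

**Input:** subspaces $S_1,\dots,S_T$, a matrix $W$, an integer $q$ with $qL\mid T$, and small $\tau,\eta>0$.

1. Split the models into $qL$ groups of equal size. Identify the labels with $\mathbb Z_L$, and give each group $c$ a *home* $i(c)\in\mathbb Z_L$, with $q$ groups per home.
2. Draw independent standard Gaussians $\xi_{c,k}$. Form $A_0$ by giving every model of group $c$ the weight vector $v_c(\tau)=\sum_{k=0}^{L-1}\xi_{c,k}\,\tau^k e_{i(c)+k}$.
3. Let $U_j\subseteq\mathbb R^T$ consist of the vectors that vanish outside $N_j$ and sum to zero over every group. Form $H_0$ by drawing its $j$-th column from the standard Gaussian on $U_j$, independently for each $j$.
4. Compute a linear right inverse $R$ of the map $D(\Delta_A,\Delta_H)=\Delta_AH_0+A_0\Delta_H$ on $\mathbb R^{L\times T}\times\mathcal H$.
5. Starting from $\Delta=(\Delta_A,\Delta_H)=0$, iterate $\Delta\leftarrow R(\eta W-\Delta_A\Delta_H)$ to convergence.
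6. Output $A=(A_0+\Delta_A)/\eta$ and $H=H_0+\Delta_H$.

Steps 2 and 3 ensure that $H_0\in\mathcal H$ and $A_0H_0=0$. The main task is to show that the right inverse in step 4 exists.

### 4.2 Solving for the Weights

We first justify steps 5 and 6. Matrices carry the Frobenius norm, and $\|\Delta\|^2=\|\Delta_A\|^2+\|\Delta_H\|^2$.

**LEMMA 1.** *Suppose $A_0H_0=0$ and $D$ has a right inverse $R$ of operator norm $\kappa$. If $\eta\|W\|\le1/(4\kappa^2)$, then step 5 converges and $AH=W$. In particular, the subspaces are universal.*

PROOF: The map $\Delta\mapsto\Delta_A\Delta_H$ has value of norm at most $\|\Delta\|^2/2$ and derivative of norm at most $\|\Delta\|$. On the ball of radius $1/(2\kappa)$, the update in step 5 therefore has norm at most $3/(8\kappa)$ and is $\frac12$-Lipschitz. It converges to a fixed point, where $D\Delta+\Delta_A\Delta_H=\eta W$. Since $A_0H_0=0$, this says that $(A_0+\Delta_A)(H_0+\Delta_H)=\eta W$. □

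Next we show that, as $\tau\to0$, any set of the vectors $v_c(\tau)$ spans a coordinate subspace in the limit. The coordinates are the slots that those groups would occupy in a hash table with linear probing. For a set $B$ of groups, define

$$I(B)=\{i\in\mathbb Z_L:\text{for some }1\le k\le L,\text{ at least }k\text{ members of }B\text{ have their home in }\{i-k+1,\dots,i\}\}.$$

**LEMMA 2.** *For every $B$ we have $|I(B)|=\min\{L,|B|\}$. Almost surely, for every $B$, the span of $\{v_c(\tau):c\in B\}$ converges to the span of $\{e_i:i\in I(B)\}$ as $\tau\downarrow0$.*

PROOF: Almost surely the $\xi_{c,k}$ are algebraically independent over $\mathbb Q$. For $|B|\le L$, call an injection $\pi:B\to\mathbb Z_L$ a *placement*. Its cost is $\sum_ck_c$, where $k_c\in\{0,\dots,L-1\}$ is defined by $\pi(c)=i(c)+k_c$. The minor of $(v_c(\tau))_{c\in B}$ on a set $I$ of $|B|$ rows is

$$\sum_{\pi:\ \pi(B)=I}\pm\,\tau^{\mathrm{cost}(\pi)}\prod_{c\in B}\xi_{c,k_c}.$$

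Distinct placements give distinct monomials in the $\xi$'s, so nothing cancels. The minor vanishes at $\tau=0$ to order exactly the least cost of a placement onto $I$.

In particular, any $L$ of the vectors are independent for small $\tau>0$. This settles the case $|B|\ge L$, where $I(B)=\mathbb Z_L$.

Let $|B|<L$, and let $\pi$ be a placement of least cost overall. No group passes a vacant slot on its way from $i(c)$ to $\pi(c)$, since stopping there would be cheaper.

- Suppose $i$ is vacant. Every group whose home lies in an arc of length $k$ ending at $i$ is placed in the other $k-1$ slots of that arc. So $i\notin I(B)$.
- Suppose $i$ is occupied. The longest occupied arc ending at $i$ is preceded by a vacant slot, so all its occupants have their homes in it. So $i\in I(B)$.

Thus every cheapest placement has image $I(B)$. The minor on $I(B)$ dominates all the others as $\tau\downarrow0$. The normalized Plücker coordinates of the span therefore converge to those of the stated coordinate subspace. □

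This lemma splits the surjectivity of $D$ into $L$ separate independence problems. Let $B_j$ be the set of groups that meet $N_j$, and put

$$J_i=\{j\in[M]:i\notin I(B_j)\}.$$

**PROPOSITION 2.** *Suppose $\dim\sum_{j\in J}U_j\ge|J|$ for every $i\in\mathbb Z_L$ and every $J\subseteq J_i$. Then almost surely $D$ is onto for all sufficiently small $\tau>0$. Hence the subspaces are universal.*

PROOF: By Rado's theorem, the spaces $U_j$, $j\in J_i$, have independent representatives. Dependence is then a proper algebraic condition on the representatives. So almost surely, for every $i$, the columns of $H_0$ indexed by $J_i$ are independent.

Suppose $D$ fails to be onto along a sequence $\tau\downarrow0$. Choose matrices $X(\tau)\in\mathbb R^{L\times M}$ of norm one, orthogonal to its image. Orthogonality to all $\Delta_AH_0$ gives $X(\tau)H_0^{\top}=0$. Orthogonality to all $A_0\Delta_H$ says that column $j$ of $X(\tau)$ is orthogonal to $v_c(\tau)$ for each $c\in B_j$.

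Pass to a subsequential limit $X$, which has norm one. Then $XH_0^\top=0$, and Lemma 2 gives $X_{ij}=0$ whenever $i\in I(B_j)$. Row $i$ of $X$ is thus a linear relation among the columns of $H_0$ indexed by $J_i$. Every row is therefore zero, a contradiction. Universality follows from Lemma 1. □

### 4.3 Analysis Above the Threshold

We treat large and small label spaces separately, both in the independent model.

**PROPOSITION 3.** *Assume (2) and $L/\ln M\to\infty$, and let $p=s/M$, where $s$ need not be an integer. For fixed $\varepsilon\in(0,1/20]$, a family of $\lceil(1+10\varepsilon)T_0\rceil$ subspaces is universal w.h.p.*

PROOF: If $(1+10\varepsilon)T_0\ge M$, the first $M$ subspaces can w.h.p. be matched to the $M$ features. Each feature can then serve as a base model, which gives universality.

Otherwise $s>10\varepsilon L$. It follows that $5\varepsilon L\le\lambda_0\le L$ and that $L/T_0=(L+s)/M\to0$. Take $q=\lceil1/\varepsilon\rceil$ and form $C=qL$ groups of size $g=\lfloor(1+10\varepsilon)T_0/C\rfloor$. Discard the remaining subspaces and write $T=Cg$. Then $g\to\infty$, and for large $M$,

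$$(1+9\varepsilon)T_0\le T\le M,\qquad pg\le(1+10\varepsilon)\frac{\lambda_0}{qL}\le2\varepsilon.$$

We verify the hypothesis of Proposition 2 in two steps.

*Step 1: w.h.p. $|J_i|\le(1-\varepsilon)T$ for every $i$.* The variable $|B_j|$ is binomial with mean

$$C\left(1-(1-p)^g\right)\ge pT(1-pg/2)\ge(1+7\varepsilon)\lambda_0.$$

Since $\lambda_0/\ln M\to\infty$, the Chernoff bound gives $P(|B_j|<\lambda_0)\le1/M$ for large $M$.

Every home has $q$ groups, so the law of $I(B_j)$ is invariant under rotations of $\mathbb Z_L$. By Lemma 2 and (4),

$$P(j\in J_i)=\frac{E\,(L-|B_j|)_+}{L}\le1-\frac{\lambda_0}{L}+\frac1M=\frac{T_0+1}{M}.$$

For fixed $i$, these events are independent over $j$. We have $T_0/\ln M\to\infty$ and $L\le M$. The Chernoff bound and a union bound therefore give $|J_i|\le(1+\varepsilon)T_0\le(1-\varepsilon)T$ for all $i$, w.h.p.

*Step 2: w.h.p. $\dim\sum_{j\in J}U_j\ge|J|$ for every $J\subseteq[M]$ with $|J|\le(1-\varepsilon)T$.* Given $J$, join two models if they are in the same group and both belong to $N_j$ for some $j\in J$. The space $\sum_{j\in J}U_j$ is spanned by the vectors $e_t-e_{t'}$ over the edges of this graph. Its dimension is the number of edges in a spanning forest.

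Consider forests on $[T]$ whose edges stay inside groups. Say that $j$ *respects* such a forest if no group has two members of $N_j$ in different trees. If the claim fails for a set of size $k$, then some forest with fewer than $k$ edges is respected by $k$ features.

Fix a forest with fewer than $k\le(1-\varepsilon)T$ edges. It has at least $\varepsilon T$ trees, counting isolated vertices. Choose a root in each tree, and let group $c$ contain $n_c$ roots. The probability that $N_j$ contains exactly two roots of group $c$ is at least

$$\binom{n_c}{2}p^2(1-p)^{g}\ge\frac{n_c(n_c-1)p^2}{4}.$$

The $n_c$ average at least $\varepsilon g$, and $\varepsilon g\ge2$ for large $M$. By convexity, $\sum_cn_c(n_c-1)\ge C\varepsilon^2g^2/2$. Different groups are independent, so

$$P(j\text{ respects the forest})\le\exp\left(-\frac{\varepsilon^2Cg^2p^2}{8}\right)\le\exp\left(-\frac{\varepsilon^2\lambda_0^2}{8qL}\right)\le M^{-4}.$$

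The last inequality holds for large $M$ because $\lambda_0\ge5\varepsilon L$ and $L/\ln M\to\infty$.

There are at most $M^{2k}$ such forests and at most $M^k$ sets of $k$ features. Different features are independent. The failure probability is thus at most $\sum_{k\ge1}M^{3k}M^{-4k}=o(1)$.

The two steps together give the hypothesis of Proposition 2. □

With few labels, the obstacle is a small set of rarely sampled features. Each of them can be given a model of its own.

**PROPOSITION 4.** *Assume (2) and $L=O(\ln M)$. Let $p\sim s/M$ and $T=\lceil(1+\varepsilon)T^*\rceil$, with $\varepsilon>0$ fixed. Then the subspaces are universal w.h.p.*

PROOF: By (5), $\lambda^*=\Theta(\ln M)$ and $L\le(1+o(1))\lambda^*$. Put

$$\lambda=pT=(1+\varepsilon+o(1))\lambda^*,\qquad\gamma=\tfrac12\left(\varepsilon-\ln(1+\varepsilon)\right)>0,\qquad r=\lceil3/\gamma\rceil.$$

Call feature $j$ *rare* if $d_j<L+r$.

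Write $f_\lambda(k)=e^{-\lambda}\lambda^k/k!$. For $k<L+r$ we have $P(d_j=k)\le e^{pk}f_\lambda(k)\le M^{o(1)}f_\lambda(k)$. For $k<L$,

$$\frac{f_\lambda(k)}{f_{\lambda^*}(k)}\le(\lambda/\lambda^*)^Le^{-(\lambda-\lambda^*)}\le M^{-2\gamma+o(1)}.$$

For $L\le k<L+r$, we have $f_\lambda(k)\le\lambda^rf_\lambda(L-1)$. Finally, $\lambda^*\ge\lambda_c$ gives

$$P(\mathrm{Po}(\lambda^*)<L)\le E\,(L-\mathrm{Po}(\lambda^*))_+\le L\lambda^*/s.$$

Together these show that the expected number of rare features is at most $M^{-2\gamma+o(1)}T$. By Markov's inequality, w.h.p. there are at most $M^{-\gamma}T$ of them. Also $P(d_j<r)\le r\lambda^re^{-\lambda+pr}\le M^{-1-\varepsilon+o(1)}$, so w.h.p. every $d_j$ is at least $r$.

Condition on degrees with these two properties. The sets $N_j$ are then independent and uniform with their given sizes. Process the rare features in order, and assign to each an unused model from its $N_j$. Each assignment fails with probability at most $M^{-\gamma r}\le M^{-3}$, so w.h.p. all succeed.

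Let $Z$ be the set of assigned models. It is independent of the sets $N_j$ of the other features. For each of those features, choose $L+r$ members of $N_j$ uniformly. The probability that at least $r$ of them lie in $Z$ is at most $(L+r)^rM^{-\gamma r}\le M^{-3+o(1)}$. So w.h.p. every feature that is not rare is read by at least $L$ models outside $Z$.

Now let $W$ be arbitrary, with columns $w_j$. If $t$ was assigned to the rare feature $j$, set $a_t=w_j$ and let column $j$ of $H$ be $e_t$. Choose the vectors $a_t$, $t\notin Z$, so that any $L$ of them are independent. Every remaining $w_j$ is a combination of $\{a_t:t\in N_j\setminus Z\}$, and its coefficients give column $j$ of $H$. Then $AH=W$. □

PROOF OF THEOREM 1(a): By monotonicity we may take $T=\lceil(1+\varepsilon)T^*\rceil$. Every subsequence of values of $M$ has a further subsequence on which $L/\ln M$ is bounded or tends to infinity, so it suffices to treat these two cases. Couple from below with the independent model.

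The bounded case is Proposition 4. In the other case $T^*\sim T_0$, and replacing $s$ by $(1-o(1))s$ changes $T_0$ by a factor $1+o(1)$. Proposition 3 applies with $\varepsilon/20$ in place of $\varepsilon$. □

### 4.4 Analysis Below the Threshold

A parameter count does not apply directly to (1). Each base model has infinitely many parameters, and only the sign of $F_l$ is prescribed. Differentiating at the decision boundary does not work either, since $F_l$ may be discontinuous there or vanish to high order. The next theorem overcomes these difficulties. It involves no randomness or asymptotics.

**THEOREM 2.** *Let $L<M$ and $T\ge1$, let $|S_t|\le M-L$ for every $t$, and let all $L\times L$ minors of $W$ be nonzero. If the subspaces support $W$, then $W$ lies in the closure of $\mathcal W$.*

PROOF: Let $K=\ker W$. For each $t$, some $L$ columns of $W$ outside $S_t$ form an invertible matrix. This has two consequences. The coordinate projection $K\to\mathbb R^{S_t}$ is onto. Also, $W$ has a right inverse $V_t\in\mathbb R^{M\times L}$ whose rows indexed by $S_t$ are zero.

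*Step 1: smoothing along $K$.* Let $\mathcal B$ be the open ball of radius $1/2$ about the origin. Let $\varphi$ be a smooth probability density on $K$ with compact support in $K\cap\mathcal B$. On $\mathcal B$, replace each base model by

$$\int_Kh^t(x_{S_t}+u_{S_t})\,\varphi(u)\,du.$$

Because $K\to\mathbb R^{S_t}$ is onto, this is the convolution of $h^t$ with a smooth compactly supported density on $\mathbb R^{S_t}$. It is therefore a smooth function of $x_{S_t}$.

The new decision functions are $\int_KF_l(x+u)\varphi(u)\,du$, and we again call them $F_l$. Translation along $K$ changes no label. By Fubini's theorem, $(Wx)_lF_l(x)>0$ for almost every $x\in\mathcal B$. Consequently,

$$(Wx)_lF_l(x)\ge0\text{ on }\mathcal B,\quad\text{and }F_l\text{ vanishes identically on no nonempty open subset of }\mathcal B. \tag{6}$$

*Step 2: finding a point where no $F_l$ is flat.* Call a function *flat* at a point if its Taylor series there is zero. Suppose $F_l$ is flat at every point of $K$ near some $x_0\in K\cap\mathcal B$. For $z\in\mathbb R^L$, define directional derivatives

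$$G_0^z=F_l,\qquad G_t^z=\partial_{V_tz}\,G_{t-1}^z\quad(t=1,\dots,T).$$

These operators commute, and $\partial_{V_tz}$ annihilates the $t$-th base model. Hence $G^z_T=0$ on $\mathcal B$. By flatness, every $G_t^z$ vanishes on a neighborhood of $x_0$ in $K$ that does not depend on $z$.

We claim that for each $t$ there is $\rho_t>0$, independent of $z$, such that $G_t^z(x)=0$ whenever $\|x-x_0\|<\rho_t$ and $Wx\in\mathbb Rz$. This holds for $t=T$. Assume it for some $t\ge1$, and let $Wx\in\mathbb Rz$. Consider the segment from $x$ to $x'=x-V_tWx\in K$. It is parallel to $V_tz$, and $W$ maps it into $\mathbb Rz$. It stays within $(1+\|V_tW\|)\|x-x_0\|$ of $x_0$. If $x$ is close enough to $x_0$, then $G^z_t$ vanishes along the segment, and so $G_{t-1}^z(x)=G_{t-1}^z(x')=0$. This proves the claim for $t-1$.

Taking $t=0$ and $z=Wx$ shows that $F_l$ vanishes near $x_0$, contrary to (6). So the flat points of each $F_l$ form a closed nowhere dense subset of $K\cap\mathcal B$. We may therefore fix a point $x_0\in K\cap\mathcal B$ at which none of $F_1,\dots,F_L$ is flat.

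*Step 3: the leading exponents are independent.* Use coordinates $z=Wx$ and $u=W'(x-x_0)$, where $W'$ completes $W$ to an invertible matrix. Give $z_k$ a weight $\beta_k\in(2,3)$ and $u_k$ a weight $\beta_k'\in(0,1)$, with all $M$ weights linearly independent over $\mathbb Q$. The Taylor series of $F_l$ at $x_0$ then has a unique nonzero term of least weight,

$$\psi_l=c_l\prod_kz_k^{m_{lk}}\prod_ku_k^{n_{lk}}.$$

For $\sigma\in\{\pm1\}^L$, follow the curve $z_k=\sigma_k\theta^{\beta_k}$, $u_k=\theta^{\beta'_k}$ as $\theta\downarrow0$. Taylor's theorem, with a remainder of sufficiently high order, gives

$$F_l=\psi_l\,(1+o(1)),\qquad z_k\frac{\partial F_l}{\partial z_k}=\psi_l\,(m_{lk}+o(1)),\qquad u_k\frac{\partial F_l}{\partial u_k}=\psi_l\,(n_{lk}+o(1)). \tag{7}$$

By (6), $c_l\sigma_l\prod_k\sigma_k^{m_{lk}}>0$ for every $\sigma$. Thus $m_{ll}$ is odd, and $m_{lk}$ is even for $k\ne l$. The matrix $m=(m_{lk})$ is the identity modulo 2. Its determinant is odd, so it is invertible.

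*Step 4: passing to linear models.* Follow the curve with $\sigma=(1,\dots,1)$. Let $P$ and $Q$ be the Jacobians of $(F_1,\dots,F_L)$ in $z$ and in $u$. By (7), $P$ is invertible for small $\theta$, and

$$P^{-1}Q=\operatorname{diag}(z)\,(m+o(1))^{-1}(n+o(1))\operatorname{diag}(u)^{-1}=O(\theta).$$

In the original coordinates the Jacobian is $PW+QW'$. By (1), it also equals $AH(x)$, where the rows of $H(x)\in\mathcal H$ are the gradients of the smoothed base models. Therefore

$$(P^{-1}A)\,H(x)=W+P^{-1}QW'\longrightarrow W,$$

and the left side belongs to $\mathcal W$. □

The parameter count now applies to base models of any kind.

**COROLLARY 1.** *Let $L+s\le M$. For almost every $W$, every family of subspaces of size at most $s$ that supports $W$ satisfies*

$$\min_jd_j\ge1\qquad\text{and}\qquad\sum_j(L-d_j)_+\le(L-1)T. \tag{8}$$

*In particular $T\ge LM/(L+s-1)$, even if the subspaces are chosen after seeing $W$.*

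PROOF: There are countably many families, and almost every $W$ has nonzero minors. By Theorem 2, it suffices to show that the closure of $\mathcal W$ is a null set whenever (8) fails.

If $d_j=0$, column $j$ vanishes throughout $\mathcal W$. For the second condition, note that we may take the columns of $A$ to be unit vectors by rescaling the rows of $H$. Such matrices $A$ form a set of dimension $(L-1)T$. For each of them, $\{AH:H\in\mathcal H\}$ has dimension at most $\sum_j\min\{L,d_j\}$. So the closure of $\mathcal W$ has dimension at most

$$(L-1)T+LM-\sum_j(L-d_j)_+,$$

which is less than $LM$ when the second condition fails. The last assertion follows from $\sum_j(L-d_j)_+\ge LM-sT$. □

PROOF OF THEOREM 1(b): If $L>M-s$, apply Corollary 1 to the first $M-s$ labels. It requires $T\ge M-s$, which exceeds $(1-\varepsilon)T^*$ for large $M$.

Otherwise we show that (8) fails w.h.p. Failure is preserved when subspaces shrink, so we may couple from above with the independent model. There the $d_j$ are independent. Each is stochastically dominated by $\mathrm{Po}(\lambda')$, where $\lambda'=-T\ln(1-p)\le(1-\varepsilon/2)\lambda^*$ for large $M$.

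If $\lambda^*=\ln M$, then $P(d_j=0)=e^{-\lambda'}\ge M^{-1+\varepsilon/2}$. W.h.p. some feature is never read.

If $\lambda^*=\lambda_c$, let $Y=\sum_j(L-d_j)_+$. By (3), $EY\ge ML\lambda_c/s=LT^*$. The summands are independent and lie in $[0,L]$, so $\operatorname{Var}Y\le L\,EY$. Chebyshev's inequality gives

$$P(Y\le LT)\le P\big(Y\le(1-\varepsilon)EY\big)\le\frac{1}{\varepsilon^2T^*}\to0.\qquad\square$$

### 4.5 Computational Complexity

Steps 1–4 of Algorithm 1 do not involve $W$, so they can be reused when the labels change. Each pass through step 5 takes one matrix product and one application of $R$, and it at least halves the distance to the fixed point. We do not bound $\kappa$. The analysis therefore gives no guarantee on numerical precision, or on the margin after the weights are normalized.

With linear base models, prediction takes $T(s+L)$ multiplications. At the threshold with $L\gg\ln M$, this is $(1+o(1))LM$, the cost of evaluating the original classifiers. In this range, confining the base models to random subspaces adds asymptotically nothing to the model size or the prediction cost.

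## 5. RELATED WORK AND DISCUSSIONS

The ensemble (1) on random subspaces is due to Yan et al. [17]. Feature sharing among classes also appears in joint boosting [15] and ShareBoost [12], where the learner selects the features. Our question concerns subspaces that are drawn before the labels are seen.

The closest results come from distributed computation of linearly separable functions, where $W=AH$ describes $T$ workers that each hold $s$ of $M$ datasets. In our notation, Namboodiri et al. [9] achieve $\min\{M,L\lceil M/(L+s-1)\rceil\}$ with an assignment that depends on $W$. Their scheme with an assignment independent of $W$ requires $s\ge M/2$. Their converses, which include a degrees-of-freedom bound, assume linear encoding. Under (2) with $L\gg\ln M$, Theorem 1 reaches the same first-order rate over the reals with a random assignment that is independent of $W$. Corollary 1 allows nonlinear base models and asks only for signs.

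Zhang et al. [18] treat arbitrary prescribed assignments and random demands. With one message per worker and $T\le M-s$, their scheme serves $\min_jd_j$ functions, so it needs $T\ge LM/s$. Theorem 1 improves on $\min\{M,LM/s\}$ by a constant factor whenever $L$ and $s$ are comparable. Table 1 shows the case $L=s$.

| Subspaces | Method | Base models |
|---|---|---|
| Random | Round-robin, no sharing (Proposition 1) | $M\ln(Ms)$ |
| Random | Shared, scheme of [18] | at least $M$ |
| Chosen for $W$ | Shared, scheme of [9] | $M/2$ |
| Random | Shared, every $W$ (Theorem 1) | $M/2$ |
| Any | Shared, any base models, almost every $W$ (Corollary 1) | at least $M/2$ |

**Table 1: Number of base models for $L=s$ under (2), up to factors $1+o(1)$.**

The conditions $w_j\in\operatorname{span}\{a_t:t\in N_j\}$ form a pinned subspace-incidence system in the sense of Sitharam et al. [13]. They give the parameter count for linear factorizations, and they study generic rigidity by expanding a Jacobian coordinate by coordinate. Proposition 2 is related in spirit. Over the reals, however, a surjective Jacobian at a generic point only guarantees an open set of reachable matrices. To reach every matrix, we need surjectivity at a point where $AH=0$. For general prescribed supports, finding the best factorization is NP-hard [8].

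Several of our tools are adapted from elsewhere.

- Linearizing at a degenerate solution and rescaling, as in Lemma 1, is the device behind Wang's theorem on real pole placement [16, 11].
- Lemma 2 combines leading terms of maximal minors [14] with the fact that the occupied set in linear probing does not depend on the insertion order [7].
- Generic linear combinations are a standard way to avoid a coupon-collector loss in network coding [2]. We use them in Proposition 4.
- Annihilating the terms of a sum by successive directional derivatives is familiar from the theory of ridge functions [3].
- The passage between the uniform and independent models is standard for random graphs [5].

Corollary 1 also applies at the sizes used in [17]. With $M=343$ and $s=34$, generic linear labels need at least $186$ base models for $L=39$, and at least $172$ for $L=33$, whatever the base learner. The experiments in [17] use $100$. This is no conflict, since they measure average precision on related labels and do not require exact agreement.

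Our results describe what the architecture can represent. The construction fits its base models jointly, whereas MSSBoost trains each one on a single label. The lower bound covers both approaches, but we do not claim that MSSBoost attains the threshold.

## 6. CONCLUSION

We determined, to first order, how many shared random subspace models are needed to reproduce $L$ linear labels when $\ln M\ll s\ll M$. Only two obstructions matter: every feature must be read, and the parameter count (8) must be met. Just past these obstructions, linear base models represent every family of labels. Short of them, base models of any kind fail on almost every family. Sharing therefore helps even when the labels are unrelated, and with more than logarithmically many labels it removes the cost of choosing features at random. It remains open to find the threshold when both $s$ and $L$ are proportional to $M$, and to determine how it changes when a margin is required or a small error is allowed.
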